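# LQG Codes and the Pre-Log of Gaussian Broadcast Channels with Feedback and Arbitrarily Correlated Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real $k$-receiver Gaussian broadcast channel with noiseless feedback is studied for an arbitrary noise covariance matrix with positive diagonal. A matrix of rank $r$ is represented by $k$ points in $\mathbb R^r$. The linear quadratic Gaussian (LQG) code of Ardestanizadeh, Minero, and Franceschetti is given several unstable modes per receiver, and its best weighted sum rate at every power is shown to be a value of a pluricomplex Green function. For every covariance matrix, the pre-log of this code is a Waldschmidt constant: the infimum of degree divided by multiplicity over polynomials that vanish at the $k$ points but not at the origin. When $r\ge k-2$ this meets the cut-set bound. The pre-log of the capacity is thereby determined for all such matrices and, together with the known rank-one case, for all channels with at most four receivers. When $r\le2$, no linear-feedback code has a larger pre-log. Combined with the recent proof of Nagata's conjecture, this gives a linear-feedback sum pre-log of $\sqrt k$ for almost every matrix of rank two and $k\ge9$. For unit noise variances, linear feedback at most doubles the sum capacity at any power. The pre-log of unrestricted codes for $2\le r\le k-3$ is bounded but not determined in general.

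## I. Introduction

A transmitter holds $k$ independent messages, one for each of $k$ receivers. Every receiver sees the transmitted symbols in additive white Gaussian noise (AWGN), and all outputs are returned to the transmitter without error. Feedback can enlarge the capacity region of a broadcast channel (BC), as shown by Dueck [2] and, for the AWGN-BC, by Ozarow and Leung [3]. If the noise covariance matrix $K_z$ is singular, feedback can even raise the *pre-log*, the factor in front of $\frac12\log P$ at high power $P$. Wigger and Gastpar [4] discovered this for two receivers.

Ardestanizadeh, Minero, and Franceschetti [1] introduced the LQG code. They proved that the pre-log is at most $k-r+1$ when $K_z$ has rank $r$, and exhibited one matrix of each rank for which their code attains this value over the complex channel. Gastpar, Lapidoth, Steinberg, and Wigger [5] later settled rank one. To our knowledge, the pre-log for ranks $1<r<k$ has been determined only for special matrices, even within the class of LQG codes.

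In this paper we find the pre-log of the LQG code, with several modes per receiver, for every $K_z$ with positive diagonal and every weighting of the rates. Write $K_z$ as the Gram matrix of $v_1,\dots,v_k\in\mathbb R^r$. For the sum rate the answer is
$$
\omega=\inf\left\{\frac{\deg p}{\min_j\operatorname{mult}_{v_j}p}\ :\ p(0)\ne0,\ p(v_1)=\dots=p(v_k)=0\right\},
$$
where $p$ ranges over complex polynomials in $r$ variables.

First, we compare the code with all feedback codes. The cut-set bound is the same infimum taken over products of linear factors. We show that the two infima agree whenever $r\ge k-2$, which gives the exact pre-log for every such matrix. It follows that, for any rank $r$, the sum pre-log is either $1$ or at least $1+1/r$, and we identify which case occurs.

Next, we compare the code with all linear-feedback codes, including time-varying ones. An outer bound based on matrix pencils shows that their pre-log equals $\omega$ for $r\le2$, and that their sum pre-log is at most $r\omega$ in general. For unit variances it limits their sum rate to $\log(1+P)$. On the real unit-variance channel, therefore, no linear-feedback code attains $k-r+1$ when $k-r\ge2$.

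Finally, we credit the ideas we use. The control approach is due to Elia [6], and our receivers cancel noise as in [5]. Belhadj Amor, Steinberg, and Wigger [7] proved that the LQG code has the best sum rate among linear-feedback codes for independent noises of equal variance. We borrow their passage to a dual multiple access channel. The analytic tools are Poletsky's theory of discs [8]–[10] and the Ohsawa–Takegoshi theorem [11], used in the manner of Demailly [12]. Without the condition $p(0)\ne0$, the number $\omega$ is Waldschmidt's constant [14]. Nivoche [13] showed that this constant governs the maximum over spheres of Green functions with colliding poles. Lemma 4 below is a weighted analogue at one prescribed point.

Section II fixes the notation, and Section III reviews the case of one noise source. Section IV defines and optimizes the code. Section V computes its pre-log and compares it with the cut-set bound. Section VI treats general linear-feedback codes, and Section VII concludes.

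## II. Definitions

Logarithms are natural, $A'$ is the conjugate transpose of $A$, $\|A\|$ is the Frobenius norm, and $x\cdot y=\sum_lx_ly_l$ without conjugation. At time $i$, receiver $j$ observes
$$
Y_{ji}=X_i+Z_{ji}.
$$
The real noise vectors are i.i.d. $\mathrm N(0,K_z)$ and independent of the messages. Throughout, $K_z$ has rank $r$ and positive diagonal entries, which need not be equal. Choose $v_1,\dots,v_k\in\mathbb R^r$ with $(K_z)_{jj'}=v_j\cdot v_{j'}$. These vectors are nonzero and span $\mathbb R^r$, and
$$
Z_{ji}=v_j\cdot W_i,\qquad W_i\sim\mathrm N(0,I_r)\ \text{i.i.d.}
$$
The input $X_i$ is a function of the independent uniform messages $\mathbf M=(M_1,\dots,M_k)$ and all past outputs, or equivalently of $\mathbf M$ and $W_1,\dots,W_{i-1}$. Receiver $j$ estimates $M_j$ from its own outputs. A rate vector is achievable under power $P$ if there are codes of those rates with vanishing error probability and $\limsup_n\frac1n\sum_i\mathsf EX_i^2\le P$.

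**Definition 1.** A code of length $n$ is a *linear-feedback code* if its input vector is
$$
\mathbf X=\boldsymbol\Theta(\mathbf M)+\sum_{l=1}^rB_l\mathbf W_l. \tag{1}
$$
Here $\mathbf W_l\in\mathbb R^n$ lists the $l$-th coordinates of $W_1,\dots,W_n$, and the $B_l$ are fixed real strictly lower triangular matrices. The map $\boldsymbol\Theta$ and the decoders are arbitrary. This is the class studied in [7].

**Definition 2.** For weights $\mu\in[0,\infty)^k$, let $C(P,\mu)$ be the supremum of $\sum_j\mu_jR_j$ over achievable rate vectors, and let
$$
\gamma(\mu)=\limsup_{P\to\infty}\frac{C(P,\mu)}{\frac12\log(1+P)}.
$$
The quantities $C_{\rm lin}$ and $\gamma_{\rm lin}$ are defined in the same way for linear-feedback codes. The sum rate corresponds to $\mu=\mathbf 1$.

Let $\operatorname{mult}_vp$ denote the order of vanishing of $p$ at $v$.

**Definition 3.** The *Waldschmidt constant* of the channel is
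$$
\omega(\mu)=\inf\Big\{\frac{\deg p}{m}:\ m>0,\ p\in\mathbb C[x_1,\dots,x_r],\ p(0)\ne0,\ \operatorname{mult}_{v_j}p\ge m\mu_j\ \text{for all }j\Big\}.
$$
The *covering constant* $\tau(\mu)$ is the same infimum over products of factors $1-b\cdot x$ with $b\in\mathbb C^r$.

Both are finite because $1-v_j\cdot x/|v_j|^2$ vanishes at $v_j$. The constant $\tau(\mu)$ is the value of a finite linear program: cover each $v_j$ with weight $\mu_j$ by hyperplanes that miss the origin, using the least total weight. Any $r$ linearly independent points lie on one such hyperplane, so
$$
\max_j\mu_j\le\omega(\mu)\le\tau(\mu),\qquad \tau(\mathbf 1)\le k-r+1. \tag{2}
$$

## III. LQG Approach: A Single Noise Source

We begin with the known case $r=1$ [5], in a form that suggests the general construction. Suppose that the scalars $v_j$ are distinct and $P>\max_jv_j^2$. Send $X_i=\Theta_i-\sqrt P\,W_{i-1}$, with $W_0=0$ and with message terms $\Theta_i$ that vanish for $i>k$. Setting $w_j=v_j/\sqrt P$, receiver $j$ computes
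$$
\sum_{i=1}^nw_j^iY_{ji}=\sum_{i=1}^kw_j^i\Theta_i+v_jw_j^nW_n.
$$
The transmitter can prescribe the $k$ signal terms separately by solving a Vandermonde system. The noise decays like $|w_j|^n$, so receiver $j$ obtains the rate $\log(1/|w_j|)$.

Here $w_j$ is the point at which the feedback filter $f(w)=\sqrt P\,w$ takes the value $v_j$. For higher rank the filter maps the unit disc into $\mathbb C^r$, and every passage through $v_j$ gives rate to receiver $j$.

## IV. LQG Code: Several Modes per Receiver

### A. Code Design Based on Interpolation

Choose distinct complex *modes* $a_1,\dots,a_N$ with $|a_s|>1$, and assign mode $s$ to a receiver $j(s)$. Let $A=\operatorname{diag}(a_1,\dots,a_N)$ and $\tilde K_{ss'}=(K_z)_{j(s)j(s')}$. Let $G$ be the positive definite solution of the Riccati equation
$$
G=A'GA-A'G\mathbf 1(\mathbf 1'G\mathbf 1+1)^{-1}\mathbf 1'GA. \tag{3}
$$
We associate with this choice the power $\operatorname{tr}(G\tilde K)$ and the rates
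$$
R_j=\sum_{s:\,j(s)=j}\log|a_s|. \tag{4}
$$
These are the power and rates of [1, Theorem 1] when each receiver is listed once for each of its modes. Let $C_{\rm LQG}(P,\mu)$ be the supremum of $\sum_j\mu_jR_j$ over all finite choices with $\operatorname{tr}(G\tilde K)<P$.

A *filter* is a map $f(w)=\sum_{q\ge1}f_qw^q$ into $\mathbb C^r$ that is holomorphic near the closed unit disc $\overline{\mathbb D}$. Its power is $\|f\|^2=\sum_q|f_q|^2$, which is the mean of $|f|^2$ on the unit circle.

**Lemma 1.** *The number $\operatorname{tr}(G\tilde K)$ is the minimum of $\|f\|^2$ over filters with $f(1/a_s)=v_{j(s)}$ for all $s$.*

*Proof:* By the matrix inversion lemma, (3) is equivalent to $AG^{-1}A'=G^{-1}+\mathbf 1\mathbf 1'$. With $w_s=1/a_s$, this gives
$$
(G^{-1})_{ss'}=\frac1{a_s\bar a_{s'}-1}=\sum_{q\ge1}w_s^q\bar w_{s'}^q.
$$
Thus $G^{-1}=EE'$, where the surjection $E:\ell^2\to\mathbb C^N$ sends $(c_q)$ to $(\sum_qc_qw_s^q)_s$. The solution of $Ec=y$ of least norm is $E'Gy$. It decays geometrically and has squared norm $y'Gy$. Apply this to each of the $r$ coordinates of $f$ and add. ∎

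**Lemma 2.** *If $\operatorname{tr}(G\tilde K)\le P$, linear-feedback codes approach the rates (4) under power $P$. Hence $C_{\rm LQG}\le C_{\rm lin}\le C$.*

*Proof:* See Appendix A.

### B. Optimal Choice of the Modes

Let
$$
\Omega=\{(x,t)\in\mathbb C^r\times\mathbb C:\ |x|^2<\operatorname{Re}t\}.
$$
Put $\alpha(x,t)=\max\{\mu_j:v_j=x\}$, with value $0$ if there is no such $j$. A plurisubharmonic function $u$ has Lelong number at least $c$ at $z_0$ if $u(z)\le c\log|z-z_0|+O(1)$ near $z_0$. The *Green function* $g_\mu$ is the supremum of all plurisubharmonic $u\le0$ on $\Omega$ whose Lelong number is at least $\alpha$ at every point.

**Theorem 1.** *For every $K_z$, every $\mu$, and every $P>0$,*
$$
C_{\rm LQG}(P,\mu)=-g_\mu(0,P).
$$

*Proof:* We use the disc formula of Poletsky and Lárusson–Sigurdsson [8], [9], as stated in [10, Theorem 3.1]. For any function $\alpha\ge0$ on a complex manifold $\Omega$, the supremum just defined is plurisubharmonic, and its value at $z$ is
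$$
\inf_F\sum_{w\in\mathbb D}\alpha(F(w))\log|w|. \tag{5}
$$
The infimum is over maps $F:\overline{\mathbb D}\to\Omega$ that are holomorphic near $\overline{\mathbb D}$ and satisfy $F(0)=z$. The supremum itself has Lelong numbers at least $\alpha$ [10, Section 3].

Take $z=(0,P)$ and write $F=(f,h)$. Averaging $|f|^2<\operatorname{Re}h$ over the circle shows that $f$ is a filter with $\|f\|^2<P$.

Conversely, let $f$ be such a filter. The Fourier coefficients $c_q$ of $|f|^2$ on the circle decay geometrically. The function $h(w)=P+2\sum_{q\ge1}c_qw^q$ satisfies $\operatorname{Re}h=|f|^2+P-\|f\|^2$ on the circle. Since $|f|^2$ is subharmonic, $(f,h)$ maps $\overline{\mathbb D}$ into $\Omega$. So (5) is an infimum over all filters of power less than $P$.

For such a filter, the points $w\in\mathbb D$ with $f(w)\in\{v_1,\dots,v_k\}$ are nonzero and finite in number. Take their reciprocals as modes, and assign each to a receiver of largest weight among those with $v_j=f(w)$. By Lemma 1 the power is less than $P$. The weighted sum rate is the negative of the sum in (5).

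In the other direction, any choice of modes of power less than $P$ has a minimizing filter by Lemma 1. The negative of the sum in (5) for this filter is at least the weighted sum rate of those modes. ∎

**Example 1.** Let $k=r=v_1=\mu_1=1$. The function $\log|x-1|-\frac12\log\operatorname{Re}(t-2x+1)$ is admissible in the definition of $g_\mu$, and it gives $C_{\rm LQG}\le\frac12\log(1+P)$. A single mode has power $|a|^2-1$, so equality holds.

## V. Arbitrary Correlation: Pre-Log Gain

We now evaluate Theorem 1 at high power.

**Theorem 2.** *For every $K_z$ and every $\mu$,*
$$
\lim_{P\to\infty}\frac{C_{\rm LQG}(P,\mu)}{\frac12\log(1+P)}=\omega(\mu).
$$
*In particular, $\gamma(\mu)\ge\gamma_{\rm lin}(\mu)\ge\omega(\mu)$.*

The two directions come from the next two lemmas.

**Lemma 3.** *Let $p(0)=1$. There is a constant $c_p$ such that every choice of modes of power at most $P$ satisfies*
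$$
\sum_j(\operatorname{mult}_{v_j}p)R_j\le\frac{\deg p}2\log(1+P)+c_p.
$$

*Proof:* Choose $c_p$ so that $\log|p(x)|\le\frac{\deg p}2\log(1+|x|^2)+c_p$ on $\mathbb C^r$. Let $f$ be the minimizing filter of Lemma 1. The function $p\circ f$ equals $1$ at the origin and has a zero of order at least $\operatorname{mult}_{v_{j(s)}}p$ at $1/a_s$. By Jensen's formula, the left side is at most the mean of $\log|p\circ f|$ on the circle. Concavity of the logarithm finishes the proof. ∎

In particular, $C_{\rm LQG}(P,\mu)$ is finite. For a positive integer $m$, let $n_j$ be the least nonnegative integer greater than $m\mu_j-r$. Let $D_m$ be the least degree of a polynomial with $p(0)\ne0$ and $\operatorname{mult}_{v_j}p\ge n_j$ for all $j$.

**Lemma 4.** *For each $m$ there is a constant $c$, independent of $P$, such that for all large $P$,*
$$
C_{\rm LQG}(P,\mu)\ge\frac{D_m}{m}\cdot\frac12\log P-c.
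$$

*Proof:* Put $T=1+\max_j|v_j|$, let $\rho=\sqrt P\ge4T$, and write $R=C_{\rm LQG}(P,\mu)$. By Theorem 1, $u(x)=g_\mu(x,P)$ is a nonpositive plurisubharmonic function on the ball $|x|<\rho$. It satisfies $u(0)=-R$, and $u(x)\le\mu_j\log|x-v_j|+O(1)$ near $v_j$.

The Ohsawa–Takegoshi theorem [11], for extension from a point, says the following. If $\varphi$ is plurisubharmonic on the unit ball of $\mathbb C^r$ and $\varphi(0)>-\infty$, then some holomorphic $\tilde h$ on that ball satisfies
$$
\tilde h(0)=1,\qquad\int|\tilde h|^2e^{-\varphi}\le c_0e^{-\varphi(0)}, \tag{6}
$$
where $c_0$ depends only on $r$. Apply this to $\varphi(y)=2m\,u(\rho y)$ and set $h(x)=\tilde h(x/\rho)$.

By (6), $|h|^2|x-v_j|^{-2m\mu_j}$ is integrable near $v_j$. Polar coordinates in real dimension $2r$ give $\operatorname{mult}_{v_j}h>m\mu_j-r$. Hence
$$
\operatorname{mult}_{v_j}h\ge n_j. \tag{7}
$$
Since $\varphi\le0$, (6) and the mean value inequality also give $|h|\le c_1e^{mR}$ on $|x|\le\rho/2$, with $c_1$ depending only on $r$. The homogeneous component $h_d$ of degree $d$ of $h$ therefore satisfies
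$$
\sup_{|x|\le T}|h_d(x)|\le c_1e^{mR}(2T/\rho)^d. \tag{8}
$$

Consider the space of polynomials of degree less than $D_m$. By the definition of $D_m$, the functional $p\mapsto p(0)$ vanishes on the common kernel of the functionals $p\mapsto\partial^\beta p(v_j)$ with $|\beta|<n_j$. It is thus a linear combination of them. So there are coefficients $c_{j\beta}$, independent of $P$, such that
$$
\Psi(p)=p(0)-\sum_j\sum_{|\beta|<n_j}c_{j\beta}\,\partial^\beta p(v_j)
$$
vanishes whenever $\deg p<D_m$. Cauchy's estimates give $|\Psi(p)|\le c_2\sup_{|x|\le T}|p|$ for holomorphic $p$, with $c_2$ independent of $P$.

By (7), $\Psi(h)=h(0)=1$. By (8),
$$
1=\sum_{d\ge D_m}\Psi(h_d)\le2c_1c_2\,e^{mR}(2T/\rho)^{D_m}.
$$
Taking logarithms proves the lemma. ∎

*Proof of Theorem 2:* Lemma 3 bounds the upper limit by $\omega(\mu)$. Multiply a polynomial attaining $D_m$ by $\prod_j(1-v_j\cdot x/|v_j|^2)^r$. The product is nonzero at the origin and has multiplicity at least $m\mu_j$ at $v_j$. Hence $D_m+kr\ge m\,\omega(\mu)$. By Lemma 4 the lower limit is at least $\omega(\mu)-kr/m$, and $m$ is arbitrary. ∎

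### A. Comparison with the Cut-Set Bound

**Theorem 3.** *For every $K_z$ and every $\mu$,*
$$
\omega(\mu)\le\gamma(\mu)\le\tau(\mu).
$$
*If $r\ge k-2$ or $r=1$, the three numbers are equal. In particular, they are equal whenever $k\le4$.*

**Remark 1.** The upper bound is the usual cut-set bound. By (2), it contains the bound $k-r+1$ of [1]. The equality for $r=1$ and $\mu=\mathbf 1$ is [5, Theorem 10].

**Lemma 5.** *If $k\le r+2$, then $\omega(\mu)=\tau(\mu)$.*

*Proof:* See Appendix B.

*Proof of Theorem 3:* Let $b\in\mathbb R^r$ and $\tilde Y_i=bX_i+W_i$. If $b\cdot v_j=1$, then $Y_{ji}=v_j\cdot\tilde Y_i$. The messages and $\tilde Y^{i-1}$ determine $X_i$, so
$$
I(\mathbf M;\tilde Y^n)\le\sum_i\big[h(\tilde Y_i)-h(W_i)\big]\le\sum_i\tfrac12\log(1+|b|^2\,\mathsf EX_i^2),
$$
where $h$ denotes differential entropy. Fano's inequality and concavity give
$$
\sum_{j:\,b\cdot v_j=1}R_j\le\tfrac12\log(1+|b|^2P).
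$$
The same bound holds for complex $b$, because $b\cdot v_j=1$ implies $(\operatorname{Re}b)\cdot v_j=1$. Adding these bounds over the factors of a product $\prod_e(1-b_e\cdot x)$ yields $\gamma(\mu)\le\tau(\mu)$.

The lower bound is Theorem 2. Equality follows from Lemma 5 if $r\ge k-2$. If $r=1$, it follows because every polynomial in one variable splits into linear factors. ∎

**Corollary 1.** *If $\mathbf 1$ lies in the range of $K_z$, then $\gamma(\mathbf 1)=1$. Otherwise $\gamma(\mathbf 1)\ge1+1/r$.*

*Proof:* The first case means that the equations $b\cdot v_j=1$ have a common solution, so $\tau(\mathbf 1)=1$. Otherwise, take a minimal inconsistent subsystem, of size $s$. Its vectors $(1,v_j)$ are linearly independent, and its vectors $v_j$ have rank $s-1\le r$. Theorem 3 holds with equality for these $s$ receivers. A hyperplane missing the origin contains at most $s-1$ of their points, so their sum pre-log is at least $s/(s-1)$. ∎

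**Example 2.** Let $r=k-1$, and let the kernel of $K_z$ be spanned by a vector $c$ with $s$ nonzero entries. If $\sum_jc_j=0$, then $\gamma(\mathbf 1)=1$. Otherwise, a set of receivers can be covered by one hyperplane missing the origin exactly when it does not contain the support of $c$, and
$$
\gamma(\mathbf 1)=\frac s{s-1}.
$$
For instance, three unit-variance noises with pairwise correlation $-\frac12$ have pre-log $\frac32$, although no two of them are perfectly correlated.

**Example 3.** Equality can also hold when $k-r$ is large. Let the $v_j$ run through $\{1,\dots,s\}^r$ with $s\ge2$. The hyperplanes $x_1=1,\dots,x_1=s$ give $\tau(\mathbf 1)\le s$. The multiplicities of a nonzero polynomial $p$ on this grid sum to at most $s^{r-1}\deg p$ [20], so $\omega(\mathbf 1)\ge s$. Hence $\gamma(\mathbf 1)=s=k^{1/r}$.

## VI. Linear-Feedback Codes: Outer Bound

Lemma 3 relies on a time-invariant filter. In this section we bound all codes of the form (1).

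**Theorem 4.** *Linear-feedback codes satisfy the following.*

1. *If $r\le2$, then $\gamma_{\rm lin}(\mu)=\omega(\mu)$ for every $\mu$.*
2. *For every rank, $\omega(\mathbf 1)\le\gamma_{\rm lin}(\mathbf 1)\le r\,\omega(\mathbf 1)$.*
3. *If $K_z$ has unit diagonal, then $C_{\rm lin}(P,\mathbf 1)\le\log(1+P)$ for all $k$ and $P$.*

The proof replaces polynomials by matrices. A *pencil of size $\delta$* is a function $L(x)=I+\sum_lx_lL_l$ with $L_l\in\mathbb C^{\delta\times\delta}$. Put
$$
\Lambda=\max_{x\in\mathbb C^r,\ |x|=1}\Big\|\sum_lx_lL_l\Big\|^2,\qquad \kappa_j=\delta-\operatorname{rank}L(v_j).
$$

**Lemma 6.** *For every pencil, the rates achievable by linear-feedback codes under power $P$ satisfy*
$$
\sum_j\kappa_jR_j\le\frac\delta2\log\Big(1+\frac{\Lambda P}\delta\Big).
$$

*Proof:* Fix a code (1). Receiver $j$ observes $\boldsymbol\Theta$ plus independent Gaussian noise with covariance
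$$
N_j=\sum_l(B_l+v_{jl}I)(B_l+v_{jl}I)'.
$$
This matrix is positive definite, because $B_l+v_{jl}I$ is invertible when $v_{jl}\ne0$. Also,
$$
\mathsf E|\mathbf X|^2=\mathsf E|\boldsymbol\Theta|^2+\sum_l\|B_l\|^2. \tag{9}
$$

Let $I_j=I(M_j;Y_j^n)$. Consider the memoryless vector Gaussian BC without feedback that has noise covariances $N_j$ and input power $\mathsf E|\boldsymbol\Theta|^2$. The vector $(I_j)$ lies in its capacity region: use independent random codebooks over the alphabets of the $M_j$, and let each receiver treat the other codewords as noise. That region equals the sum-power capacity region of the dual multiple access channel [15], [16]. Explicitly, there are positive semidefinite $n\times n$ matrices $Q_j$ such that
$$
\sum_j\operatorname{tr}(Q_jN_j)\le\mathsf E|\boldsymbol\Theta|^2,\qquad
\sum_{j\in S}I_j\le\tfrac12\log\det\Big(I+\sum_{j\in S}Q_j\Big)\ \text{ for all }S. \tag{10}
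$$

Order the receivers so that $\kappa_1\ge\dots\ge\kappa_k$. Let $\Pi_j$ be the orthogonal projector of rank $\kappa_j$ with $\Pi_jL(v_j)=0$. For $0\le j\le k$, define
$$
A_j=I+\sum_{j'\le j}Q_{j'},\qquad T_j=I+\sum_{j'\le j}\Pi_{j'}\otimes Q_{j'}.
$$
Then $T_{j-1}\preceq I\otimes A_{j-1}$. With $E_j=\Pi_j\otimes Q_j^{1/2}$, it follows that
$$
\frac{\det T_j}{\det T_{j-1}}=\det(I+E_jT_{j-1}^{-1}E_j)\ge\det\big(I+\Pi_j\otimes Q_j^{1/2}A_{j-1}^{-1}Q_j^{1/2}\big)=\Big(\frac{\det A_j}{\det A_{j-1}}\Big)^{\kappa_j}.
$$
Summation by parts in (10) now gives
$$
\sum_j\kappa_jI_j\le\frac12\sum_j\kappa_j\log\frac{\det A_j}{\det A_{j-1}}\le\frac12\log\det T_k. \tag{11}
$$

To bound $\det T_k$, substitute the feedback matrices into the pencil:
$$
\mathcal L=I-\sum_lL_l\otimes B_l.
$$
The $B_l$ are strictly lower triangular, so the sum is nilpotent with zero diagonal and $\det\mathcal L=1$. Applying the definition of $\Lambda$ entry by entry shows that $\|\sum_lL_l\otimes C_l\|^2\le\Lambda\sum_l\|C_l\|^2$ for any matrices $C_l$. Hence
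$$
\|\mathcal L\|^2\le\delta n+\Lambda\sum_l\|B_l\|^2.
$$
Since $\Pi_j=-\sum_lv_{jl}\Pi_jL_l$, we also have
$$
E_j\mathcal L=-(\Pi_j\otimes I)\sum_lL_l\otimes Q_j^{1/2}(B_l+v_{jl}I),
$$
and therefore $\|E_j\mathcal L\|^2\le\Lambda\operatorname{tr}(Q_jN_j)$. By (9) and (10),
$$
\operatorname{tr}(\mathcal L'T_k\mathcal L)=\|\mathcal L\|^2+\sum_j\|E_j\mathcal L\|^2\le\delta n+\Lambda\,\mathsf E|\mathbf X|^2.
$$
The arithmetic–geometric mean inequality gives
$$
\log\det T_k=\log\det(\mathcal L'T_k\mathcal L)\le\delta n\log\Big(1+\frac{\Lambda\,\mathsf E|\mathbf X|^2}{\delta n}\Big).
$$
Combine this with (11) and Fano's inequality, and let $n\to\infty$. ∎

**Lemma 7.** *Let $p$ be a nonconstant polynomial in two variables with $p(0)\ne0$. There is a pencil of size $\deg p$ whose corank at every $v\in\mathbb C^2$ is at least $\operatorname{mult}_vp$.*

This belongs to the classical theory of determinantal representations; see [18] and the references there. A proof is included in Appendix C.

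*Proof of Theorem 4:* The lower bounds come from Theorem 2. Part 1 follows from Theorem 3 if $r=1$, and from Lemmas 6 and 7 if $r=2$.

For part 2, take $\mu=\mathbf 1$ and $m=r$ in Lemma 4, so that every $n_j=1$. Comparing with Theorem 2 gives $D:=D_r\le r\,\omega(\mathbf 1)$. Let $p$ attain $D$, and let $\Phi$ be its homogenization. Every form $\Phi$ of degree $D$ has a factorization $\Phi I=H_1\cdots H_D$ into square matrices of linear forms, of some size $\delta_0$ [17]. Each $H_e(1,0)$ is invertible because $p(0)\ne0$. Thus
$$
L(x)=\bigoplus_{e=1}^DH_e(1,0)^{-1}H_e(1,x)
$$
is a pencil of size $D\delta_0$. At $(1,v_j)$ the product of the $H_e$ is zero, so their coranks sum to at least $\delta_0$. Lemma 6 gives $\gamma_{\rm lin}(\mathbf 1)\le D$.

For part 3, take $L_1,\dots,L_r$ to be traceless Hermitian matrices that anticommute and square to $I$. Tensor products of Pauli matrices provide them. Then $\operatorname{tr}(L_lL_{l'})$ equals $\delta$ for $l=l'$ and $0$ otherwise, so $\Lambda=\delta$. Since $v_j$ is a real unit vector, $\sum_lv_{jl}L_l$ is a traceless involution, and $\kappa_j=\delta/2$. Lemma 6 gives $\sum_jR_j\le\log(1+P)$. ∎

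### A. Generic Noises of Rank Two

**Corollary 2.** *For Lebesgue-almost every $(v_1,\dots,v_k)\in(\mathbb R^2)^k$, the linear-feedback sum pre-log is as follows.*

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| $\gamma_{\rm lin}(\mathbf 1)$ | $3/2$ | $2$ | $2$ | $12/5$ | $21/8$ | $48/17$ | $\sqrt k$ |

*For nonsquare $k\ge10$, the lower bound uses the proof of Nagata's conjecture in the preprint [23].*

*Proof:* Fix integers $D$ and $m$. On polynomials of degree at most $D$, consider the linear conditions $\operatorname{mult}_{v_j}p\ge m$, both with and without the extra condition $p(0)=0$. Both systems have their maximal ranks outside a proper algebraic subset of $(\mathbb C^2)^k$.

Suppose that the system without the extra condition has a nonzero solution there. A small translation of the points and of this solution makes it nonzero at the origin. The two maximal ranks therefore differ, and a solution with $p(0)\ne0$ exists whenever both ranks are maximal.

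The countably many exceptional sets meet $(\mathbb R^2)^k$ in a null set. So, almost everywhere, $\omega(\mathbf 1)$ is the ordinary Waldschmidt constant of $k$ very general points of the plane.

For $k\le9$ this constant has the listed values [21], [13, Section 1.1]. Counting coefficients shows that it is at most $\sqrt k$. For $k\ge10$, every curve of degree $D$ has total multiplicity less than $D\sqrt k$ at $k$ very general points. Nagata [22] proved this for squares, and OpenAI [23] proved it for all $k\ge10$; see also [24]. The constant is thus $\sqrt k$, and Theorem 4 completes the proof. ∎

### B. Unit Variances

The model in [1] is stated for real noises of unit variance. When $k-r\ge2$, the matrices used there to attain $k-r+1$ contain a complex circulant block, so that result concerns the complex channel, as noted in [5]. On the real unit-variance channel, Theorem 4 gives $\gamma_{\rm lin}(\mathbf 1)\le2$ for every $K_z$. For each rank $r<k$, any matrix with a pair of perfectly anticorrelated noises attains this value.

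## VII. Conclusion

With several modes per receiver, the LQG code has pre-log $\omega(\mu)$ for every noise covariance matrix with positive diagonal. This is optimal among all codes when $r\ge k-2$ or $r=1$, and among linear-feedback codes when $r=2$.

Two questions are not settled here. For $2\le r\le k-3$ the bounds $\omega$ and $\tau$ can differ, and we make no claim that linear feedback is optimal in that range. For $3\le r\le k-3$ we have determined the linear-feedback sum pre-log in general only within a factor $r$. An analogue of Lemma 7 in more variables, for some power of each polynomial, would remove this factor.

## Appendix A: Proof of Lemma 2

Pair consecutive channel uses into one complex use. Then $Y_{ji}=X_i+v_j\cdot W_i$, where the real and imaginary parts of $W_i\in\mathbb C^r$ are independent $\mathrm N(0,I_r)$ vectors. Let $f$ be the minimizing filter of Lemma 1, put $w_s=1/a_s$, and fix $0<\rho_s<\log|a_s|$.

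Split each message into independent parts, one for each mode of its receiver. Represent part $s$ by a point $\theta_s$ of a square grid of $\lfloor e^{n\rho_s}\rfloor^2$ points in the unit square, with spacing at least $e^{-n\rho_s}$. The $w_s$ are distinct and nonzero, so the equations
$$
\sum_{i=1}^Nw_s^i\Theta_i=\theta_s,\qquad s=1,\dots,N,
$$
have a solution bounded independently of $n$. Set $\Theta_i=0$ for $i>N$, and for $n\ge N$ transmit
$$
X_i=\Theta_i-\sum_{q=1}^{i-1}f_q\cdot W_{i-q},\qquad i=1,\dots,n.
$$
This is a code of the form (1) with $2n$ real uses. Its expected energy is at most $2n\|f\|^2+O(1)$.

Since $f(w_s)=v_{j(s)}$, receiver $j(s)$ can compute
$$
\sum_{i=1}^nw_s^iY_{j(s)i}=\theta_s+\sum_{i=1}^n\Big(\sum_{q>n-i}f_qw_s^{i+q}\Big)\cdot W_i.
$$
By the Cauchy–Schwarz inequality, the noise term has second moment at most
$$
\frac{2n\|f\|^2|w_s|^{2n}}{1-|w_s|^2}.
$$
By Chebyshev's inequality, rounding to the nearest grid point fails with probability $O(ne^{-2n(\log|a_s|-\rho_s)})$, which tends to zero. Mode $s$ thus carries $\rho_s$ nats per real channel use. ∎

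## Appendix B: Proof of Lemma 5

Put $P_j=(1,v_j)$. If the $P_j$ do not span $\mathbb R^{r+1}$, some nonzero affine function vanishes at all the $v_j$. It is nonzero at the origin because the $v_j$ span $\mathbb R^r$. Then $\tau(\mu)\le\max_j\mu_j$, and (2) gives the claim. Assume from now on that $P_1,\dots,P_{r+1}$ form a basis.

For a nonzero form $\Phi$ of degree $D$ on $\mathbb C^{r+1}$, let $\deg_j\Phi$ be the degree of $\Phi(y+tP_j)$ in $t$. Expanding around $v_j$ shows that
$$
\deg_j\Phi=D-\operatorname{mult}_{v_j}\Phi(1,\cdot). \tag{12}
$$
Let $\Phi$ be the homogenization of a polynomial $p$ of degree $D$ with $p(0)\ne0$, and put $e_j=\deg_j\Phi$. We claim that $\Phi$ is a linear combination of products of $D$ linear forms, each product satisfying $\deg_j\le e_j$ for all $j$.

The claim proves the lemma. Indeed, one of these products is nonzero at $(1,0)$. By (12), its dehomogenization has multiplicities at least those of $p$, and its degree is at most $D$. Hence $\tau(\mu)\le\omega(\mu)$.

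To prove the claim, choose coordinates $y_1,\dots,y_{r+1}$ in which $P_1,\dots,P_{r+1}$ lie on the axes. For $j\le r+1$, the number $\deg_j$ is then the degree in $y_j$. If $k=r+1$, the monomials of $\Phi$ suffice.

If $k=r+2$, rescale the coordinates so that $P_k$ is the indicator vector of a set $J$. Write $\Phi=\sum_\beta y^\beta\Phi_\beta$, where the $y^\beta$ are distinct monomials in the variables outside $J$ and the $\Phi_\beta$ are forms in the variables in $J$. Each term satisfies all the bounds $\deg_j\le e_j$, so it suffices to decompose each $\Phi_\beta$.

Introduce a new variable $y_k$, and let $J^+=J\cup\{k\}$ and
$$
\Xi(y)=\Phi_\beta\big((y_j-y_k)_{j\in J}\big).
$$
This form is invariant under a common translation of its variables. Its degree in $y_j$ is at most $e_j$ for each $j\in J^+$. Therefore
$$
\Xi\big((y_j/z_j)_{j\in J^+}\big)\prod_{j\in J^+}z_j^{e_j}
$$
is a polynomial annihilated by $\sum_jz_j\,\partial/\partial y_j$. The kernel of this derivation is generated, as an algebra, by the $z_j$ and the determinants $y_jz_{j'}-y_{j'}z_j$ [19].

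The generators are homogeneous in each pair $(y_j,z_j)$ and in the variables $y$ jointly. Keep the products of generators with the matching degrees, and set every $z_j=1$. This expresses $\Xi$ as a combination of products of $\deg\Phi_\beta$ differences $y_j-y_{j'}$, in which each index $j$ occurs at most $e_j$ times.

Now set $y_k=0$ to recover $\Phi_\beta$. For each resulting product and each $j\in J^+$, the number $\deg_j$ equals the number of factors that contained $y_j$. It is therefore at most $e_j$, which proves the claim. ∎

## Appendix C: Proof of Lemma 7

Degrees and multiplicities add over factors, and sizes and coranks add over direct sums. We may therefore assume that $p$ is irreducible, of degree $D$. Let $\mathcal C$ be the normalization of the projective curve $p=0$, and let $g$ be its genus. Let $\mathcal H$ be the pullback of $\mathcal O(1)$. It has degree $D$, and the homogeneous coordinates $x_0,x_1,x_2$ are sections of it.

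Choose a line bundle $\mathcal N$ of degree $g-1$ with no nonzero section. A general line bundle of this degree has that property. By the Riemann–Roch theorem, $H^1(\mathcal N)=0$. Consequently, for every effective divisor $E$,
$$
H^1(\mathcal N(E))=0,\qquad \dim H^0(\mathcal N(E))=\deg E. \tag{13}
$$
In particular, $V=H^0(\mathcal N\otimes\mathcal H)$ has dimension $D$, and $H^0(\mathcal N\otimes\mathcal H^2)$ has dimension $2D$.

Since $p(0)\ne0$, the sections $x_1$ and $x_2$ have no common zero on $\mathcal C$. If $s_1,s_2\in V$ and $x_1s_1+x_2s_2=0$, then $(s_1,s_2)=(x_2\sigma,-x_1\sigma)$ for some $\sigma\in H^0(\mathcal N)=0$. The map $(s_1,s_2)\mapsto x_1s_1+x_2s_2$ is thus a bijection from $V^2$ onto $H^0(\mathcal N\otimes\mathcal H^2)$. So there are linear maps $L_1,L_2:V\to V$ with
$$
x_0s+x_1L_1s+x_2L_2s=0\qquad\text{for all }s\in V.
$$
They define a pencil $L$ of size $D$.

Let $v=(\xi_1,\xi_2)$ be a zero of $p$, and let $E_v$ be the divisor of common zeros of $x_1-\xi_1x_0$ and $x_2-\xi_2x_0$ on $\mathcal C$. Its degree is the intersection number at $v$ of the curve with a general line through $v$, which is $\operatorname{mult}_vp$. For $s\in V$,
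$$
x_0\,L(v)s=-(x_1-\xi_1x_0)L_1s-(x_2-\xi_2x_0)L_2s,
$$
and $x_0$ does not vanish on $E_v$. Hence the range of $L(v)$ lies in $H^0(\mathcal N\otimes\mathcal H(-E_v))$. The bundle $\mathcal H(-E_v)$ has a nonzero section, so by (13) this space has dimension $D-\operatorname{mult}_vp$. ∎
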